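\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Non-zero residues of a random determinant]{The non-zero residues of a random determinant modulo a prime are almost exactly equally likely}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

We show that modulo a fixed prime, the determinant of an $n\times n$ matrix with i.i.d.\ non-constant entries takes any two non-zero values with the same probability, up to an error of $e^{-cn^{2}}$. To state this precisely, call an integer random variable \emph{$\alpha$-balanced modulo $p$} (where $\alpha>0$) if it gives every residue class probability at most $1-\alpha$.

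\begin{thm*}
Let $M$ be an $n\times n$ matrix whose entries are independent copies of an integer random variable $\xi$, and let
\[
\Delta_{q}(a,b)=\big|\PP(\det M\equiv a\bmod q)-\PP(\det M\equiv b\bmod q)\big|.
\]
\begin{enumerate}
\item[(i)] If $p$ is prime, $\xi$ is $\alpha$-balanced modulo $p$ and $p\nmid ab$, then
\[
\Delta_{p}(a,b)\le C\exp(-cn^{2}/\log p),
\]
where $C,c>0$ depend only on $\alpha$.
\item[(ii)] If $q\ge2$, $\xi$ is $\alpha$-balanced modulo every prime factor of $q$ and $\gcd(a,q)=\gcd(b,q)$, then
\[
\Delta_{q}(a,b)\le C\exp(-cn^{2}),
\]
where $C,c>0$ depend only on $\alpha$ and $q$.
\item[(iii)] If $\PP(\xi=0)=\frac12$ and $\PP(\xi=1)=\PP(\xi=-1)=\frac14$, then for every $n$ and every prime $p\ge5$ there are $a,b$ with $p\nmid ab$ and $\Delta_{p}(a,b)\ge4^{-n^{2}}$.
\end{enumerate}
\end{thm*}

Our question comes from Bary-Soroker and Kozma \cite{BK}. For the entries of clause (iii), they used the behaviour of $\det M$ modulo primes to show that it is rarely a perfect square. We ask whether $\det M$ has any preference between the non-zero squares and the non-squares modulo $p$. Under the assumption of clause (i), summing over the residues shows that the Legendre symbol satisfies
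\[
\Big|\EE\Big(\frac{\det M}{p}\Big)\Big|\le C\exp(-cn^{2}/\log p)\qquad\text{for odd }p\le e^{cn},
\]
with a smaller $c$. For the entries of \cite{BK} and $p=5$, clause (iii) adds that this bias never vanishes, and that its absolute value is $\exp(-\Theta(n^{2}))$.

The best earlier bounds we know are exponential in $n$. Maples \cite{M} showed that every non-zero residue has probability $\frac1p\prod_{k\ge2}(1-p^{-k})+O(e^{-cn})$. Lvov \cite{L} compared $\det M$, modulo a fixed prime power, with the determinant of a uniform matrix, with an explicit error (for the entries of \cite{BK} and odd $p$ it is $(3/8+o(1))^{n/2}$). These comparisons discard events such as a zero column, which are only exponentially rare. We do not reduce their errors. Clause (i) says that the errors at different non-zero residues agree to a much higher precision, as long as $\log p=o(n)$. (For fixed $n$ and entries in a large subset of $\F_p$ see \cite{AS,V}. For superexponential rates for other statistics of a \emph{uniform} invertible matrix see \cite{GR}.)

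Clause (iii) shows that the $n^{2}$ in the theorem is optimal. The $\log p$ cannot be replaced by a smaller power of $\log p$ either. Indeed, take the entries of (iii) and a prime $p$ of order $n^{n/2}$ which exceeds $2n^{n/2}+1$. By Hadamard's inequality some non-zero residue is never attained. But $\PP(p\nmid\det M)\ge\prod_{k\ge1}(1-2^{-k})>\frac14$ by lemma \ref{lem:odlyzko}, so some other non-zero residue has probability at least $1/(4p)=\exp(-n^{1+o(1)})$.

We use the following notation. The rows of $M$ are $X_{1},\dotsc,X_{n}$, and $X$ is a further independent row. When working modulo $q$, prime or not, we write $e(t)=\exp(2\pi it/q)$ and $\phi(v)=\EE\, e(v\cdot X)$. For a subgroup $V$ of $(\Z/q\Z)^{n}$ we let $V^{\perp}=\{v:v\cdot x=0\ \forall x\in V\}$. Then $V^{\perp\perp}=V$ and
\begin{equation}\label{eq:poisson}
\PP(X\in V)=\frac{1}{|V^{\perp}|}\sum_{v\in V^{\perp}}\phi(v).
\end{equation}
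We also use the standard fact that for $0<\beta\le1$ a set of size $r$ has at most $(e/\beta)^{\beta r}$ subsets of size at most $\beta r$.

\begin{lem}[Odlyzko \cite{O}]\label{lem:odlyzko}
A vector in $\F_{p}^{n}$ with independent $\alpha$-balanced coordinates lies in a given subspace of codimension $k$ with probability at most $(1-\alpha)^{k}$.
\end{lem}

\begin{proof}
On the subspace, some $n-k$ coordinates determine the other $k$. Condition on the former.
\end{proof}

\begin{lem}\label{lem:gauss}
Let $B$ be an $r\times r$ matrix over $\F_{p}$ whose rows are independent copies of a random vector $y$, and let $S=\sum_{t\in\F_{p}^{r}}|\EE\, e(t\cdot y)|$. Then for all non-zero $a,b\in\F_p$,
\[
|\PP(\det B=a)-\PP(\det B=b)|\le2p^{-r^{2}/2}S^{r}.
\]
\end{lem}

\begin{proof}
This is the P\'olya--Vinogradov argument, applied to a matrix Gauss sum (these sums were evaluated by Kondo \cite{K}, but we need only their absolute value). Let $\chi$ be a non-trivial character of $\F_{p}^{*}$, with $\chi(0)=0$. For $r\times r$ matrices write $\langle T,A\rangle=\sum T_{ij}A_{ij}$, and let
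\[
G(T)=\sum_{A}\chi(\det A)e(-\langle T,A\rangle).
\]
A change of variables gives $G(UT)=\overline{\chi}(\det U)G(T)$ for invertible $U$. If $T$ is singular, then $UT=T$ has solutions $U$ of every non-zero determinant, so $G(T)=0$. On the invertible matrices $|G|$ is constant, and by Parseval's identity the constant is $p^{r^{2}/2}$. Fourier inversion now gives
\[
|\EE\chi(\det B)|\le p^{-r^{2}}\sum_{T}|G(T)|\,|\EE\, e(\langle T,B\rangle)|\le p^{-r^{2}/2}S^{r}.
\]
The difference we need to bound is $\frac{1}{p-1}\sum_{\chi}(\overline{\chi}(a)-\overline{\chi}(b))\EE\chi(\det B)$, to which the trivial character does not contribute.
\end{proof}

\begin{lem}\label{lem:invariance}
Let $R=\Z/q\Z$, and let $L$ be a subgroup of $R^{n}$ generated by fewer than $s$ elements. Let $B$ be an $n\times n$ matrix over $R$ in which $s$ rows are independent, with laws invariant under translation by $L^{\perp}$, and the other rows are fixed. Then $\det B$ and $u\det B$ have the same law for every unit $u\in R$.
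\end{lem}

\begin{proof}
Call the random rows $x_{1},\dotsc,x_{s}$ and condition on their cosets modulo $L^{\perp}$. Then $(x_{1},\dotsc,x_{s})$ is uniform on a product of cosets. The condition $\sum z_{i}x_{i}\in L^{\perp}$ is a system of fewer than $s$ homogeneous linear equations in $z_{1},\dotsc,z_{s}$, whose coefficients depend only on the cosets. Lift the coefficients to $\Z$ and take an integer solution with $\gcd(z_{1},\dotsc,z_{s})=1$. Then choose $\lambda_{i}\in R$ with $\sum\lambda_{i}z_{i}=u-1$. The row operation
\[
x_{j}\mapsto x_{j}+\lambda_{j}\sum_{i=1}^{s}z_{i}x_{i}\qquad(j=1,\dotsc,s)
\]
has determinant $1+\sum\lambda_{i}z_{i}=u$, so it is injective. It maps the product of the cosets into itself, and hence permutes it. Thus it preserves the law of $B$ while multiplying $\det B$ by $u$.
\end{proof}

\begin{lem}\label{lem:sumset}
Let $\gamma=10^{-4}$, let $r\ge100$, let $p$ be an odd prime and let $I\subset\F_{p}$ satisfy $|I|\le p/2$. Suppose $T\subset\F_{p}^{r}$ has at least $\frac12p^{r/4}$ points, each with at most $\gamma r$ coordinates outside $I$. Then
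\[
|T+T|\ge e^{\gamma r}|T|.
\]
\end{lem}

\begin{proof}
We pigeonhole and then compress, as Hunter, Kwan, Sauermann and Sawhney \cite[\S\S3--4]{HKSS} do on the torus. Where they apply the Brunn--Minkowski inequality, we use the lower bound on $|T|$.

Enlarge $I$ so that $|I|=(p-1)/2$, and classify the points of $T$ by their set of coordinates outside $I$. There are at most $(e/\gamma)^{\gamma r}\le e^{r/500}$ classes. The largest class $T'$ therefore has at least $e^{-r/500}|T|$ points, and its projection to each axis has at most $(p+1)/2$ points.

Identify $\F_{p}$ with $\{0,\dotsc,p-1\}$. For $E\subset\F_p^r$, define $C_{i}E$ as follows: if a line parallel to the $i^{\text{th}}$ axis contains $k$ points of $E$, replace them by the points of that line with $i^{\text{th}}$ coordinate $0,\dotsc,k-1$. If two such lines contain $k,l\ge1$ points of $E$, then by the Cauchy--Davenport theorem their sum contains at least $\min(p,k+l-1)$ points of $E+E$. Hence $C_{i}E+C_{i}E\subset C_{i}(E+E)$. Moreover, $C_{i}$ does not increase the size of the projection to any axis, and if it changes $E$ then it decreases the sum of all coordinates of all its points. So finitely many compressions turn $T'$ into a set $D$ which is closed under decreasing coordinates and satisfies
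\[
D\subset\{0,\dotsc,\tfrac{p-1}{2}\}^{r},\qquad|D|=|T'|,\qquad|D+D|\le|T+T|.
\]

If $x\in D$ and $\omega\in\{0,1\}^{r}$ is supported in $\supp x$, then $2x-\omega\in D+D$. The coordinates of $2x-\omega$ lie between $0$ and $p-1$, so this point determines both $x$ and $\omega$. Hence $|D+D|\ge\sum_{x\in D}2^{|\supp x|}$. The number of $x$ with $|\supp x|\le r/50$ is at most
\[
(50e)^{r/50}p^{r/50}\le e^{r/10}p^{r/50}\le p^{r/8}\le\tfrac12|D|.
\]
Therefore $|T+T|\ge\frac12\,2^{r/50}e^{-r/500}|T|\ge e^{\gamma r}|T|$.
\end{proof}

\begin{proof}[Proof of the Theorem]
For both upper bounds we keep $r$ rows in reserve and expose the others. A defect of the exposed rows, such as a zero column, costs only $e^{-cn}$, and we cannot afford to exclude it. We will see, however, that the reserved rows even out the determinant unless the defects have dimension proportional to $r$, and this costs $e^{-cnr}$.

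We start with clause (i). We may assume that $p$ is odd. Let $\delta$ and $r_{0}$ be the constants of lemma \ref{lem:bad} below, let $r=\lfloor\delta n/\log p\rfloor$, and assume first that $r\ge r_{0}$. Work over $\F_{p}$ and condition on $X_{1},\dotsc,X_{n-r}$. If these rows are linearly dependent then $\det M=0$, and both $a$ and $b$ have conditional probability $0$. Otherwise let $V$ be their span, let $v_{1},\dotsc,v_{r}$ be a basis of $V^{\perp}$ and let $\pi(x)=(x\cdot v_{1},\dotsc,x\cdot v_{r})$. As a function of the last $r$ rows, $\det M$ is a non-zero alternating $r$-linear form on $\F_{p}^{n}/V$, a space which $\pi$ identifies with $\F_{p}^{r}$. Hence
\[
\det M=d\cdot\det\big(\pi(X_{n-r+1}),\dotsc,\pi(X_{n})\big)
\]
for some $d\ne0$ which does not depend on the last $r$ rows. Apply lemma \ref{lem:gauss} to $y=\pi(X)$, for which $S=\sum_{v\in V^{\perp}}|\phi(v)|$. If $S\le p^{r/4}$, then the conditional probabilities of $a$ and $b$ differ by at most $2p^{-r^{2}/4}$. Lemma \ref{lem:bad} bounds the probability of the remaining case, and we get
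\[
\Delta_{p}(a,b)\le2p^{-r^{2}/4}+e^{-cnr}.
\]
Since $r\ge\delta n/(2\log p)$, this is the required bound.

If $r<r_{0}$ then $\log p>\delta n/r_{0}$, so it is enough to show that $\PP(\det M\equiv a)\le Ce^{-cn}$ for all $a$. This follows from known results. By Eberhard \cite[theorem 1.4]{E}, an $n\times n$ matrix over $\F_{p}$ with independent $\alpha$-balanced entries, not necessarily identically distributed, is invertible with probability $\prod_{k\ge1}(1-p^{-k})+O(e^{-cn})$, with constants depending only on $\alpha$. Let $M'$ be $M$ with its last row replaced by $X_{n}-X$. Its entries are again independent and $\alpha$-balanced. Conditioning on the first $n-1$ rows and applying Cauchy--Schwarz,
\[
\PP(\det M\equiv a)^{2}\le\PP(\det M'\equiv0)\le\frac{1}{p-1}+Ce^{-cn}.
\]
As $p>e^{\delta n/r_{0}}$, clause (i) is proved.

\medskip
We move to clause (ii), where constants may depend on $\alpha$ and $q$, and $n$ may be assumed large. Work over $R=\Z/q\Z$. The assumption on the greatest common divisors means that $b=ua$ for a unit $u$. Fix $0<\beta<1$ with $(eq/\beta)^{\beta}\le e^{\alpha/4}$, and call $v\in R^{n}$ \emph{sparse} if it has at most $\beta n$ non-zero coordinates (separating such vectors is standard, see \cite{M,E}). There are at most $e^{\alpha n/4}$ sparse vectors.

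Let $\xi'$ be an independent copy of $\xi$. If $t\in R$ is non-zero and $p$ is a prime dividing its additive order, then $t(\xi-\xi')\ne0$ whenever $\xi\not\equiv\xi'\bmod p$. Hence $|\EE\, e(t\xi)|^{2}\le1-\alpha(1-\cos(2\pi/q))$, and there is a constant $\kappa>0$ such that
\begin{equation}\label{eq:dense}
|\phi(v)|\le e^{-\kappa n}\qquad\text{whenever }v\text{ is not sparse.}
\end{equation}

Let $\sigma=\min(\frac14,\kappa/(8\log q))$, $s=\lfloor\sigma n\rfloor$ and $r=2s$. Let $V$ be the subgroup generated by $X_{1},\dotsc,X_{n-r}$, and let $L$ be the subgroup generated by the sparse vectors of $V^{\perp}$. Let $\mathcal{A}$ be the event that $L$ needs at least $s$ generators, and $\mathcal{B}$ the event that $V^{\perp}$ needs more than $2r$ generators. To bound their probabilities, recall that the minimal number of generators of a finite abelian group $H$ is $\max_{p}d_{p}(H)$, where
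\[
d_{p}(H)=\dim_{\F_{p}}H/pH=\dim_{\F_{p}}\{v\in H:pv=0\}.
\]
If $H\subset R^{n}$ and $p\mid q$, then the last group is $\frac{q}{p}W$ for a subspace $W\subset\F_{p}^{n}$ of dimension $d_{p}(H)$. If also $H\subset V^{\perp}$, then $X_{1},\dotsc,X_{n-r}$ are all orthogonal to $W$ modulo $p$.

If $\mathcal{A}$ occurs, then for some $p$ there are $s$ sparse vectors in $V^{\perp}$ which are independent in $L/pL$. The group $H$ which they generate maps onto $\F_{p}^{s}$, so $d_{p}(H)\ge s$. By lemma \ref{lem:odlyzko}, a fixed $H$ with this property lies in $V^{\perp}$ with probability at most $(1-\alpha)^{s(n-r)}$. Summing over the $s$-tuples of sparse vectors gives
\[
\PP(\mathcal{A})\le e^{\alpha ns/4}(1-\alpha)^{s(n-r)}\le e^{-\alpha ns/4}.
\]
If $\mathcal{B}$ occurs, then modulo some prime $p\mid q$ the first $n-r$ rows have rank less than $n-2r$. So at least $r$ of them lie in the span of their predecessors, and each such span has codimension at least $r$. By lemma \ref{lem:odlyzko} again,
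\[
\PP(\mathcal{B})\le q2^{n}(1-\alpha)^{r^{2}}.
\]

Now fix the first $n-r$ rows so that neither event occurs. Adding an independent uniform element of $V$ to each of the last $r$ rows does not change $\det M$ (the same averaging is used in \cite{L}). After this, each of these rows has the law
\[
f(x)=q^{-n}\sum_{v\in V^{\perp}}\phi(v)e(-v\cdot x).
\]
Write $f=g+h$, where $g$ collects the terms with $v\in L$. Then $g$ is the law of $X$ plus an independent uniform element of $L^{\perp}$, while (\ref{eq:dense}) gives
\[
\sum_{x}|h(x)|\le|V^{\perp}|e^{-\kappa n}\le q^{2r}e^{-\kappa n}\le e^{-\kappa n/2}.
\]
The difference between the conditional probabilities of $a$ and $b$ is
\[
\sum_{x_{1},\dotsc,x_{r}\in R^{n}}\big(\mathbf{1}_{\det=a}-\mathbf{1}_{\det=b}\big)\prod_{j=1}^{r}\big(g(x_{j})+h(x_{j})\big),
\]
where $\det$ refers to the matrix with last rows $x_{1},\dotsc,x_{r}$. Expand the product into $2^{r}$ terms. A term with at least $s$ factors $g$ contributes exactly $0$: sum first over $s$ of the corresponding variables and use lemma \ref{lem:invariance}. Every other term has more than $s$ factors $h$, and contributes at most $e^{-\kappa ns/2}$ in absolute value. Altogether
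\[
\Delta_{q}(a,b)\le2^{r}e^{-\kappa ns/2}+\PP(\mathcal{A})+\PP(\mathcal{B})\le Ce^{-cn^{2}},
\]
which is clause (ii).

\medskip
For clause (iii) we take Tur\'an's identity $\EE(\det M)^{2}=n!\,2^{-n}$, remove the factor $n!$ and reduce modulo $p$. Let $\mathcal{X}$ contain one vector from each pair $\pm x$ of non-zero vectors in $\{0,\pm1\}^{n}$, and let $w(x)=4^{n}\PP(X=x)$, which is an integer. An $n$-element subset $B\subset\mathcal{X}$ has a weight $w(B)=\prod_{x\in B}w(x)$ and a determinant, defined up to sign. For $1\le a\le(p-1)/2$ let $N_{a}$ be the total weight of the $B$ with $\det B\equiv\pm a\bmod p$. Every non-singular value of $M$ arises by ordering and signing a unique $B$, and half of the $2^{n}n!$ ways to do this give each sign of the determinant. Hence
\begin{equation}\label{eq:integer}
\PP(\det M\equiv a\bmod p)=2^{n-1}n!\,4^{-n^{2}}N_{a}.
\end{equation}
Since $\sum_{x\in\mathcal{X}}w(x)x_{i}x_{j}$ equals $4^{n-1}$ for $i=j$ and $0$ otherwise, the Cauchy--Binet formula gives $\sum_{B}w(B)(\det B)^{2}=4^{n(n-1)}$. So modulo $p$,
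\[
\sum_{a=1}^{(p-1)/2}N_{a}a^{2}\not\equiv0,\qquad\text{whereas}\qquad\sum_{a=1}^{(p-1)/2}a^{2}=\frac{p(p^{2}-1)}{24}\equiv0
\]
because $p\ge5$. The integers $N_{a}$ are therefore not all equal, and (\ref{eq:integer}) finishes the proof.
\end{proof}

\begin{lem}\label{lem:bad}
For every $\alpha>0$ there are $\delta,c>0$ and a positive integer $r_{0}$ with the following property. Let $\xi$ be $\alpha$-balanced modulo an odd prime $p$, and let $r_{0}\le r\le\delta n/\log p$. Call a subspace $V\subset\F_{p}^{n}$ bad if it has codimension $r$ and
\[
\sum_{v\in V^{\perp}}|\phi(v)|>p^{r/4}.
\]
Then $X_{1},\dotsc,X_{n-r}$ span a bad subspace with probability at most $e^{-cnr}$.
\end{lem}

\begin{proof}
We use the swapping argument of Kahn, Koml\'os and Szemer\'edi \cite{KKS}. It requires a lazier vector $Y$ which falls in $V$ much more often than $X$ does. Over $\mathbb{Q}$, and for $\pm1$ entries, a gain exponential in the codimension was proved in \cite{HKSS} for all subspaces of large codimension. Over $\F_{p}$ such a gain cannot hold for all subspaces, since both vectors may be almost equidistributed modulo $V$. We show that it holds for the bad ones.

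Let $\xi'$ be an independent copy of $\xi$, and for $t\in\F_{p}$ and $v\in\F_p^n$ let
\[
\psi(t)=1-|\EE\, e(t\xi)|^{2}=\tfrac12\EE\big|1-e(t(\xi-\xi'))\big|^{2},\qquad\Psi(v)=\sum_{i=1}^{n}\psi(v_{i}).
\]
The first expression for $\psi$ shows that $0\le\psi\le1$ and $|\phi(v)|\le e^{-\Psi(v)/2}$. The second shows that
\begin{equation}\label{eq:triangle}
\psi(t+t')\le2\psi(t)+2\psi(t').
\end{equation}
The average of $\psi$ over $\F_{p}$ is $\PP(\xi\not\equiv\xi')\ge\alpha$. Let $I=\{t:\psi(t)<\alpha/4\}$. By (\ref{eq:triangle}) we have $\psi<\alpha$ on $I+I$. Hence $I+I\ne\F_{p}$, and so $|I|\le p/2$.

Let $\eta$ be the sum of a Poisson number, of mean $\frac14$, of independent copies of $\xi-\xi'$. Then $\EE\, e(t\eta)=e^{-\psi(t)/4}\le1-\psi(t)/5$, so by Fourier inversion $\eta$ is $\frac{\alpha}{5}$-balanced modulo $p$. Let $Y$ consist of $n$ independent copies of $\eta$. Fix a bad $V$ and write $Z_{\lambda}=\sum_{v\in V^{\perp}}e^{-\lambda\Psi(v)}$, so that $Z_{1/2}>p^{r/4}$. By (\ref{eq:poisson}) and its analogue for $Y$,
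\begin{equation}\label{eq:munu}
\mu:=\PP(X\in V)\le p^{-r}Z_{1/2},\qquad\nu:=\PP(Y\in V)=p^{-r}Z_{1/4}\ge p^{-r}.
\end{equation}

Take $\gamma$ from lemma \ref{lem:sumset}, and set $\epsilon=\alpha\gamma/16$, $r_{0}=\lceil20/\epsilon\rceil$ and $\delta=\alpha/20$. We claim that
\begin{equation}\label{eq:gain}
Z_{1/4}\ge\tfrac12e^{\epsilon r}Z_{1/2}.
\end{equation}
Let $T=\{v\in V^{\perp}:\Psi(v)\le4\epsilon r\}$. For $v\in V^{\perp}\setminus T$ we have $e^{-\Psi(v)/4}\ge e^{\epsilon r}e^{-\Psi(v)/2}$, so (\ref{eq:gain}) holds if these $v$ contribute at least half of $Z_{1/2}$. Otherwise $|T|\ge\frac12Z_{1/2}\ge\frac12p^{r/4}$. Every $v\in T$ has at most $16\epsilon r/\alpha=\gamma r$ coordinates outside $I$. Choose $r$ coordinates such that the projection onto them is an isomorphism from $V^{\perp}$ to $\F_{p}^{r}$, and apply lemma \ref{lem:sumset} to the image of $T$. This gives $|T+T|\ge e^{\gamma r}|T|$. By (\ref{eq:triangle}), $\Psi\le16\epsilon r$ on $T+T$. Therefore
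\[
Z_{1/4}\ge e^{-4\epsilon r}|T+T|\ge\tfrac12e^{(\gamma-4\epsilon)r}Z_{1/2},
\]
and since $\gamma\ge16\epsilon$, (\ref{eq:gain}) holds in this case too. From (\ref{eq:munu}) and (\ref{eq:gain}) we get $\mu/\nu\le2e^{-\epsilon r}$.

It remains to swap. Let $m=\lfloor n/2\rfloor\le n-r$, and let $Y_{1},\dotsc,Y_{m}$ be independent copies of $Y$, independent also of $M$. By lemma \ref{lem:odlyzko}, the conditional probability that $Y_{j}$ lies in the span of its predecessors is at most
\[
(1-\alpha/5)^{n/2}\le e^{-2\delta n}\le p^{-2r}\le\nu/2.
\]
So with probability at least $(\nu/2)^{m}$ the $Y_{j}$ are linearly independent vectors of $V$. Suppose that this happens and that $X_{1},\dotsc,X_{n-r}$ span $V$. Then some $n-r-m$ of these rows complete the $Y_{j}$ to a basis of $V$, and the other $m$ lie in $V$. There are at most $2^{n}$ ways to choose the former, and the rows are i.i.d., so
\begin{multline*}
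\PP\big(\spn(X_{1},\dotsc,X_{n-r})=V\big)\,(\nu/2)^{m}\\
\le2^{n}\mu^{m}\,\PP\big(\spn(Y_{1},\dotsc,Y_{m},X_{1},\dotsc,X_{n-r-m})=V\big).
\end{multline*}
Divide by $(\nu/2)^{m}$, use the bound on $\mu/\nu$ and sum over all bad $V$. The events on the right are disjoint, so the probability in the lemma is at most
\[
2^{n}(4e^{-\epsilon r})^{m}\le4^{n}e^{-\epsilon rn/3}\le e^{-\epsilon rn/4},
\]
where the last inequality holds because $\epsilon r\ge20$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} O. Ahmadi and I. E. Shparlinski, \emph{Distribution of matrices with restricted entries over finite fields}, Indag. Math. 18 (2007), 327--337.

\bibitem{BK} L. Bary-Soroker and G. Kozma, \emph{Supplement to the article ``irreducible polynomials with bounded height''}, arXiv:1805.09079.

\bibitem{E} S. Eberhard, \emph{The characteristic polynomial of a random matrix}, Combinatorica 42 (2022), 491--527. arXiv:2008.01223.

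\bibitem{GR} O. Gorodetsky and B. Rodgers, \emph{Traces of powers of matrices over finite fields}, Trans. Amer. Math. Soc. 374 (2021). arXiv:1909.03666.

\bibitem{HKSS} Z. Hunter, M. Kwan, L. Sauermann and M. Sawhney, \emph{On random matrices with large corank}, arXiv:2510.12933.

\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi, \emph{On the probability that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. 8 (1995), 223--240.

\bibitem{K} T. Kondo, \emph{On Gaussian sums attached to the general linear groups over finite fields}, J. Math. Soc. Japan 15 (1963), 244--255.

\bibitem{L} N. Lvov, \emph{Universality results for random matrices over finite local rings}, arXiv:2601.10821.

\bibitem{M} K. Maples, \emph{Singularity of random matrices over finite fields}, arXiv:1012.2372.

\bibitem{O} A. M. Odlyzko, \emph{On subspaces spanned by random selections of $\pm1$ vectors}, J. Combin. Theory Ser. A 47 (1988), 124--133.

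\bibitem{V} L. A. Vinh, \emph{Distribution of determinant of matrices with restricted entries over finite fields}, arXiv:0903.2508.

\end{thebibliography}

\end{document}
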